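\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\Rev}{\mathit{Rev}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Limits of Improving the Information Diffusion Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information diffusion mechanism (IDM) sells one item in a social network
truthfully and without a deficit. This paper asks whether another truthful
mechanism can raise both expected welfare and expected revenue without
lowering either on any network. For exchangeable priors we prove that it
cannot. If an incentive compatible and individually rational mechanism, even a
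randomized one, does as well as IDM on every network under every exchangeable
prior, then it has exactly the expected welfare and revenue of IDM under every
such prior with a density. Here IDM passes the item on at ties, and the
hypothesis includes priors with zero valuations. For i.i.d.\ priors there is
no limit to the improvement. We construct one randomized, incentive
compatible, individually rational and weakly budget balanced mechanism that is
never worse than IDM in either objective, on any network and under any
i.i.d.\ prior. On a sequence of trees and priors, it beats IDM in both
objectives by factors tending to infinity.
\end{abstract}

\section{Introduction}
A seller in a social network reaches distant buyers only if the buyers in
between agree to invite their own competitors. Li, Hao, Zhao and Zhou
\cite{LHZZ} showed that the Vickrey-Clarke-Groves (VCG) mechanism secures
these invitations at the price of a possible deficit. Their information
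diffusion mechanism (IDM) secures them with no deficit, and it is never worse
in welfare or revenue than a second price auction among the seller's
neighbors. A seller who cares about both objectives can therefore adopt IDM
without knowing anything about the network. We ask whether this step can be
repeated, with IDM as the mechanism to be beaten.

Later work has mostly traded one objective for the other. No incentive
compatible and individually rational mechanism is both efficient and free of
deficit \cite{TKTY,LHZ}, and the mechanisms of \cite{TKTY} buy welfare with a
deficit. Critical diffusion mechanisms \cite{LHZY} and the interruption VCG
mechanism \cite{XLKS} earn at least the revenue of IDM but give up welfare.
Known priors allow further revenue gains \cite{ZZZ,HHFGL}, although no
mechanism is revenue optimal on all networks at once \cite{ZZZ}. Randomization
yields welfare guarantees that IDM lacks \cite{ZLCHW}. To our knowledge, it has
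not been determined whether IDM can be improved in both objectives with no loss
on any network.

The difficulty is that networks cannot be treated one at a time. Whatever a
mechanism offers a buyer in one network becomes her outside option in every
network where she has more neighbors. A local gain thus creates obligations in
infinitely many other networks, and none of them may end up worse off.

The aim of this paper is to settle the question for two standard classes of
priors. Our results are the following.
\begin{itemize}
\item IDM cannot be improved over exchangeable priors. An incentive compatible
and individually rational mechanism that does as well as IDM for all networks
and all such priors has the same expected welfare and revenue whenever the
prior has a density (Corollary~\ref{cor:exch}). This covers randomized
mechanisms and mechanisms with deficits. It remains true if the comparison is
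made only on average over connected Erd\H{o}s--R\'enyi networks
(Theorem~\ref{thm:lower}). The result concerns IDM with ties resolved by
passing the item on, and it fails if priors with ties are left out of the
hypothesis (Proposition~\ref{prop:ties}).
\item IDM can be improved over i.i.d.\ priors. We construct the randomized
\emph{sampled buyout mechanism} (SBM), which knows neither the network nor the
prior. It is incentive compatible, individually rational and weakly budget
balanced. Its expected welfare and revenue are at least those of IDM for every
network and every i.i.d.\ prior (Theorem~\ref{thm:dom}).
\item The improvement is unbounded. On suitable large trees and i.i.d.\ priors
with densities, SBM multiplies both the welfare and the revenue of IDM by
arbitrarily large factors (Theorem~\ref{thm:gain}).
\end{itemize}

Dominance as a criterion for mechanisms is studied by B\"orgers, Li and Wang
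\cite{BLW}, and our example is in the spirit of Stein's inadmissibility
theorem \cite{Stein}. The lower bound uses the envelope formula and virtual
costs \cite{Myerson,MS}. Its order-by-order reasoning resembles stepwise Bayes
proofs of admissibility \cite{Brown}. The construction uses other buyers' bids
as samples, as in \cite{Segal}, and Hoeffding's unbiased statistics
\cite{Hoeffding}. Its owner rule is close to the $\delta$-IVCG mechanism of
\cite{XLKS}, in which the seller's only neighbor resells by interruption VCG.

We begin with the model and a threshold description of IDM. We then prove the
lower bound, construct and analyze SBM, and close with open problems.

\section{The Model}
A \emph{network} $G$ is a connected undirected graph on a seller $s$ and a
finite set $N$ of buyers, labelled by positive integers. Buyer $i$ has a
valuation $v_i\ge0$. She reports a bid and invites a subset of her neighbors,
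and the seller invites all of hers. The \emph{participants} are the buyers
reached from $s$ by invitations. A mechanism sees only the participants'
reports, so it does not know $N$.

A mechanism gives each participant a winning probability $\pi_i$, with
$\sum_i\pi_i\le1$, and an expected payment $p_i$. Both are measurable in the
bids. Her utility is $u_i=\pi_iv_i-p_i$. The welfare is $W=\sum_i\pi_iv_i$ and
the revenue is $\Rev=\sum_ip_i$. We write $v_i$ for bids as well when no
confusion can arise.

\begin{defn}
A mechanism is \emph{individually rational} (IR) if a truthful bid always
gives non-negative utility. It is \emph{incentive compatible} (IC) if bidding
truthfully and inviting all neighbors is a dominant strategy. It is
\emph{weakly budget balanced} (WBB) if $\Rev\ge0$ for every profile of reports.
\end{defn}

A buyer $i$ is a \emph{critical node} of $j\ne i$ if every invitation path
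from $s$ to $j$ contains $i$. As in \cite{LHZZ}, $d_i$ consists of $i$ and the
buyers for whom she is critical, and $-d_i$ is the set of all other
participants. The \emph{critical sequence} $C_j$ lists the critical nodes of
$j$ from the seller outward, followed by $j$. The highest bid in a set $B$ is
$v^*_B$, with $v^*_\emptyset=0$. We call $b_i=v^*_{-d_i}$ the \emph{entry
price} of $i$. For each $j\in C_i$, a path from $s$ that avoids $j$ also
avoids $i$. Hence buyer $i$ cannot affect the set $-d_j$.

\begin{defn}[IDM]
Let $m$ be the highest bidder with the lowest label, and write
$C_m=(1,\dots,m)$. The item moves along $C_m$, and each buyer $i$ who receives
it pays $b_i$. A buyer $i\ne m$ keeps it if $v_i$ exceeds her \emph{threshold}
$\theta_i=v^*_{-d_{i+1}\setminus\{i\}}$. Otherwise she passes it on and is paid
$\theta_i$. Buyer $m$ keeps it if it reaches her.
\end{defn}

The payments telescope to $\Rev=b_1$. In \cite{LHZZ} a buyer also keeps the
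item when $v_i=\theta_i$. Passing it on leaves the revenue unchanged and can
only raise the welfare, because a later winner bids at least her entry price.
Our positive results therefore apply to both versions.

\begin{defn}
A mechanism \emph{weakly dominates} IDM over a class of priors if its expected
welfare and expected revenue are at least those of IDM, on every network and
under every prior in the class.
\end{defn}

All priors have finite means. A prior is \emph{exchangeable} if it is invariant
under permutations of the buyers.

We say that a deterministic mechanism treats $i$ in \emph{threshold form} if
there are $\chi_i\in\{0,1\}$, independent of her action, and
$\theta_i\ge b_i$, independent of her bid, with the following properties. If
$\chi_i=0$, she gets nothing and pays nothing. If $\chi_i=1$, she either wins
and pays $b_i$, which requires $v_i\ge\theta_i$, or loses and receives
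$\theta_i-b_i$, which requires $v_i\le\theta_i$. A truthful bid is then optimal
and gives
\begin{equation}\label{eq:util}
u_i=\chi_i\,(\max\{v_i,\theta_i\}-b_i).
\end{equation}
So IR holds, and IC holds if inviting all neighbors maximizes $\theta_i$.

\begin{lemma}\label{lem:idm}
IDM treats every buyer in threshold form, and her threshold is non-decreasing
in her invitations. The utility of a highest bidder $j$ does not change when
she withdraws invitations, and it is zero if another highest bidder lies
outside $d_j$. If some bid is positive, then so is the winner's.
\end{lemma}
\begin{proof}
Let $\chi_i=1$ when every critical node $j$ of $i$, with successor $j'$ in
$C_i$, has $v_j\le v^*_{-d_{j'}\setminus\{j\}}$. Call two buyers of
$d_i\setminus\{i\}$ \emph{separated} if no $d_j$ with $j\in d_i\setminus\{i\}$
contains both. Let $\theta_i$ be the maximum of $b_i$ and of
$\min\{v_k,v_l\}$ over separated pairs $k,l$. For $i\in C_m\setminus\{m\}$
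this is the threshold in the definition. For $i=m$ it is at most $v_m$, and
for $i\notin C_m$ it equals $b_i=v_m$. This proves the threshold form. Further
invitations create no new critical node for an existing participant, so
separated pairs stay separated and $\theta_i$ cannot fall.

By (\ref{eq:util}), a highest bidder $j$ has utility $\chi_j(v_j-b_j)$, which
gives the second claim. Finally, the winner is either $m$ or a buyer who bids
strictly more than her threshold.
\end{proof}

\section{IDM under Exchangeable Priors}
In this section we prove the lower bound. Fix $\lambda>0$ and give a network
with $e(G)$ edges the weight $\lambda^{e(G)}$. For a fixed buyer set, these
weights describe an Erd\H{o}s--R\'enyi graph conditioned on being connected.
For a function $\varphi(G,v)$, let $\overline\varphi(v)$ be its average over
this random network and over all permutations of $v$.

Let $\M$ be an IC and IR mechanism. At truthful reports, let $\xi_j$,
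$\delta_j$, $\Delta W$ and $\Delta\Rev$ be the amounts by which $\pi_j$, $u_j$,
$W$ and $\Rev$ under $\M$ exceed their values under IDM. Up to the end of the
proof of Theorem~\ref{thm:lower}, we assume that
\begin{equation}\label{eq:hyp}
\overline{\Delta W}(v)\ge0\quad\text{and}\quad\overline{\Delta\Rev}(v)\ge0
\qquad\text{for every }N\text{ and every }v\in[0,\infty)^N.
\end{equation}
The averaged total utility under $\M$ is then at most $\max_iv_i$. Since
utilities are non-negative, each $\delta_j$ is bounded on bounded sets and
vanishes at $v=0$. Put $Z=-\sum_{j:v_j>0}\xi_j$. The last claim of
Lemma~\ref{lem:idm} gives $Z\ge0$.

For $0<H<T$ and $0<\gamma<1$, let $\mu$ be the measure on $[0,H]$ with
\[
\mu([0,t])=\Phi(t)=\Big(\frac{T}{T-t}\Big)^{\gamma}.
\]
It has a unit atom at $0$ and density $\gamma\Phi(t)/(T-t)$ elsewhere. Its
product measures are also denoted by $\mu$. With sums over all networks on $N$,
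define
\begin{gather*}
[\varphi]=\sum_G\lambda^{e(G)}\int\varphi\,d\mu,\qquad
\langle\varphi\rangle=\sum_G\lambda^{e(G)}\sum_{m\in N}
 \int\varphi|_{v_m=H}\,d\mu,\\
U_N=\langle\delta_m\rangle,\qquad X=\langle\xi_m\rangle,\qquad
K=\sum_G\lambda^{e(G)}\sum_{m\in N}\sum_{j\ne m}
 \int\delta_j|_{v_j=v_m=H}\,d\mu .
\end{gather*}
Each integral is over the valuations that have not been fixed. The first lemma
uses only the incentive to bid truthfully.

\begin{lemma}\label{lem:ident}
Let $\Psi=\gamma\Delta\Rev+(1-\gamma)\Delta W+TZ$. Then
\begin{align}
[\Psi]&=-\gamma\Phi(H)U_N,\label{eq:one}\\
\langle\Psi\rangle+\gamma\Phi(H)K&=-\gamma U_N-(T-H)X.\label{eq:two}
\end{align}
\end{lemma}
\begin{proof}
Let $\psi_j=\gamma\delta_j+\one\{v_j>0\}(T-v_j)\xi_j$. Since
$\Delta\Rev=\Delta W-\sum_j\delta_j$, we have $\Psi=-\sum_j\psi_j$. In an IC
mechanism, the change in a buyer's utility between two valuations is the
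integral of her winning probability \cite{Myerson}. With the other valuations
fixed, this gives $\delta_j(t)=\delta_j(H)-\int_t^H\xi_j$, and so
\[
\int\delta_j\,d\mu(v_j)=\Phi(H)\delta_j(H)-\int_0^H\xi_j(t)\Phi(t)\,dt .
\]
On $t>0$ we have $\gamma\Phi(t)\,dt=(T-t)\,d\mu(t)$. Therefore
$\int\psi_j\,d\mu(v_j)=\gamma\Phi(H)\delta_j(H)$. Applying this to every $j$
gives (\ref{eq:one}). Applying it to every $j\ne m$, with $v_m=H$, gives
(\ref{eq:two}).
\end{proof}

The second lemma uses the incentive to invite, which links a network to
smaller ones.

\begin{lemma}\label{lem:K}
Suppose that $U_{N'}=0$ for all non-empty $N'\subsetneq N$ and all
$\gamma,H,T$. Then $K$ is the $\mu$-integral of a bounded non-negative function
that does not depend on $\gamma$ or $T$.
\end{lemma}
\begin{proof}
Consider a term of $K$, in which $j$ and $m$ are both highest bidders. If
$m\notin d_j$, then $j$ has utility zero in IDM, and $\delta_j\ge0$ by IR. If
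$m\in d_j$, let $S$ be the component of $G-j$ containing $m$. By not inviting
her neighbors in $S$, buyer $j$ produces the truthful profile of the network
$G-S$. This cannot raise her utility in $\M$, and it does not change her
utility in IDM. Hence $\delta_j(G,v)-\delta_j(G-S,v)\ge0$.

It remains to show that the subtracted terms have total zero. Given $j$ and
$S$, the network $G$ consists of an arbitrary network on $N\setminus S$, a
connected graph on $S$, and a non-empty set of edges from $j$ to $S$. The last
two parts have a total weight $\kappa_{|S|}$ that does not depend on $j$.
Summing over $m\in S$ and $j\in N\setminus S$, the total is
\[
\sum_{\emptyset\ne S\subsetneq N}|S|\,\kappa_{|S|}\,\Phi(H)^{|S|-1}\,
U_{N\setminus S}=0.\qedhere
\]
\end{proof}

The \emph{face} of a set $A\subseteq N$ consists of the vectors whose positive
coordinates are exactly those in $A$. We equip it with $|A|$-dimensional
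Lebesgue measure.

\begin{theorem}\label{thm:lower}
If an IC and IR mechanism satisfies (\ref{eq:hyp}), then for every $N$ both
$\overline{\Delta W}$ and $\overline{\Delta\Rev}$ vanish almost everywhere on
every face.
\end{theorem}
\begin{proof}
We show by induction on $|N|$ that $\overline{\Delta W}$,
$\overline{\Delta\Rev}$ and $\overline Z$ vanish almost everywhere on every
face. By (\ref{eq:one}) this statement implies $U_N=0$, so Lemma~\ref{lem:K} is
available at each step. For $|N|=1$ we have $K=0$.

We compare power series in $\gamma$. For a bounded function $\varphi\ge0$,
\[
\int\varphi\,d\mu=\sum_A\gamma^{|A|}\int_{(0,H]^A}\varphi(z,0)
\prod_{i\in A}\frac{\Phi(z_i)\,dz_i}{T-z_i}.
\]
The order of this series is the least $|A|$ for which $\varphi$ is not almost
everywhere zero on the face of $A$. It does not depend on $T$. As $\Phi=1$ at
$\gamma=0$, the leading coefficient is positive and non-increasing in $T$.

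Suppose that the statement fails for $N$. All three functions vanish at $v=0$.
Let $\ell\ge0$ be least such that $\overline{\Delta W}+\overline Z$ is positive
on a set of positive measure in a face of dimension $\ell+1$, or
$\overline{\Delta\Rev}$ is so in a face of dimension $\ell$. Then
$[\Psi]=O(\gamma^{\ell+1})$, and (\ref{eq:one}) gives
$\gamma U_N=O(\gamma^{\ell+1})$ for all $H<T$.

By Fubini's theorem and symmetry, we can fix $H$ so that this set has a slice
of positive measure on which the largest coordinate is $H$. One of
$\langle\Delta W\rangle$, $\langle Z\rangle$ and
$\gamma\langle\Delta\Rev\rangle$ then has order at most $\ell$. By
(\ref{eq:hyp}) and Lemma~\ref{lem:K}, each of the four terms on the left of
(\ref{eq:two}) is zero or has a positive leading coefficient. So the left side
has an order $k\le\ell$ that is independent of $T$, and its coefficient of
$\gamma^k$ stays above a positive constant as $T\downarrow H$.

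On the right of (\ref{eq:two}), the coefficient of $\gamma^k$ is $-(T-H)X_k$,
where $X_k$ is the corresponding coefficient of $X$. The expansion
$\Phi(t)=\sum_r\gamma^r\log^r(T/(T-t))/r!$ writes $\mu$ as a power series whose
coefficients are positive measures. Since $|\xi_m|\le1$, it follows that
\[
|X_k|\le C\log^k\frac{T}{T-H}
\]
with $C$ independent of $T$. Hence $(T-H)X_k\to0$ as $T\downarrow H$, a
contradiction.
\end{proof}

\begin{corollary}\label{cor:exch}
If an IC and IR mechanism weakly dominates IDM over exchangeable priors, then
it has the same expected welfare and revenue as IDM on every network, under
every exchangeable prior with a density.
\end{corollary}
\begin{proof}
A random permutation of a fixed vector is an exchangeable prior. So on each
network the averages of $\Delta W$ and $\Delta\Rev$ over permutations are
non-negative, and (\ref{eq:hyp}) holds. Every network has positive weight, so
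by Theorem~\ref{thm:lower} these averages vanish almost everywhere on each
network.
\end{proof}

\section{Sampled Buyout Mechanism}
In this section we show that independence changes the answer. IDM loses
welfare when a critical node with a modest valuation keeps the item. The seller
could buy her out and sell at a higher price further on. The same offer must
then be paid to critical nodes who would have passed the item anyway, so its
benefit depends on the prior. Our mechanism estimates this benefit from other
bids, and offsets the expected cost of its mistakes by small corrections.

We first fix the places where such offers may be made. The \emph{inner degree}
of $i$ is the number of buyers in $d_i$ whom she invites. If she invites just
one such buyer $j$, then $d_i=\{i\}\cup d_j$.

\begin{defn}
A \emph{layout} assigns to each integer $J$ a finite, possibly empty, list of
\emph{stages}. Stage $g$ has positive integers $a_g,k_g,n_g$, with $n_1=J$ and
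$n_{g+1}=2n_g+1+a_g+k_g$. A critical sequence with first buyer $1$ uses the
list for $J=|{-d_1}|$. Its initial positions are divided into consecutive
\emph{segments} of lengths $n_g+1$. The first $n_g$ buyers of segment $g$ are
its \emph{relays}, and the last is its \emph{fork}.
\end{defn}

\begin{defn}[Base mechanism]
The \emph{owner} $o$ is the first relay of $C_m$ with inner degree at least
two, if there is one. Run IDM unless the item reaches an owner $o\ne m$. In that
case put $\hat b_j=v^*_{-d_j\setminus\{o\}}$, and let $w$ be the first buyer
after $o$ in $C_m$ with $v_w>\hat b_w$, or $w=m$ if there is none. The owner's
threshold is $\hat b_w$. If she passes, the item goes directly to $w$, who
keeps it and pays $b_w=\hat b_w$.
\end{defn}

The owner rule ensures that a relay never gains by hiding neighbors in order to
receive a buyout offer.

Stage $g$ is \emph{regular} if all earlier stages are regular and the following
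conditions hold. Its segment lies in $C_m$ and is followed there by a buyer
$c$. Its relays have inner degree one, and its fork $j$ has inner degree two.
The set $L=d_j\setminus(d_c\cup\{j\})$ has exactly $a_g+k_g$ members. The $a_g$
members of $L$ with the lowest labels are \emph{price setters}, and the others
are \emph{samples}. The $n_g$ buyers in $-d_i$, where $i$ is the first relay,
are the \emph{upstream} buyers.

Let $q$ be the highest upstream bid and $Q$ the highest bid of a price setter.
A regular stage is \emph{active} if $q<Q$ and no sample bids more than $Q$. In
IDM, a relay of an active stage who receives the item has threshold $q$, and
the fork has threshold $Q$.

\begin{defn}
A \emph{buyout mechanism} is the base mechanism, except that each active stage
may make one of the following \emph{moves}. The choice of move may depend only
on the upstream bids, the bids in $L$, and independent coins.
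\begin{itemize}
\item \emph{Buyout at $T$}, for $q<T\le Q$ and a chosen set of relays. A chosen
relay has threshold $T$ if all other buyers of the segment bid at most $q$. If
she passes with a bid above $q$, the item goes directly to $c$, and the later
buyers of the segment get nothing.
\item \emph{Hold}. The fork has threshold $q$.
\end{itemize}
As in IDM, a buyer who receives the item pays her entry price, and she is paid
her threshold if she passes it on.
\end{defn}

For example, take one stage with one relay, $q=2$ and $Q=10$. Let the relay bid
$3$, the fork $1$, and $c$ bid $20$. In IDM the relay keeps the item, with
welfare $3$ and revenue $2$. A buyout at $4$ gives welfare $20$ and revenue
$8$. Had the relay bid $1$, the same move would only have lowered the revenue
from $2$ to $0$.

\begin{lemma}\label{lem:ic}
Every buyout mechanism is IC and IR for each outcome of its coins.
\end{lemma}
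\begin{proof}
Fix the coins and a buyer $i$. She cannot affect $J$, her position, the inner
degrees of her critical nodes, or the treatment of the segments that end before
her in $C_i$. Her invitations to buyers outside $d_i$ affect no set $d_j$ with
$j\in C_i\cup d_i$, so we may ignore them.

Let $m'$ be the highest bidder other than $i$ with the lowest label, so that
$m\in\{i,m'\}$. Let $\theta_i$ be the threshold of $i$ along $C_{m'}$ if
$m'\in d_i$, and $\theta_i=b_i$ otherwise. It is independent of her bid, and it
is at most $v_i$ when $m=i$.

Case 1. An owner $o$ precedes $i$. Let $\chi_i=1$ when the item would reach
$o$, no $j$ between them has $v_j>\hat b_j$, and $v_o\le\hat b_i$. Then $i$ is
treated in threshold form with $\theta_i=b_i$, which she cannot affect.

In the remaining cases no owner precedes $i$. Let $\chi_i=1$ when the item
would pass the segments that end before her, and her remaining critical nodes
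would pass it at their IDM thresholds. If an earlier buyer of her own segment
would not, then that buyer either keeps the item or is bought out, and $i$ gets
nothing in both events. So $i$ is treated in threshold form. We check that full
diffusion maximizes $\theta_i$.

Case 2. Buyer $i$ is not a relay. Her threshold is that of IDM, unless a hold
lowers it to $b_i$. If no hold applies to her under full diffusion, the claim
follows from Lemma~\ref{lem:idm}. If one applies, her inner degree is two. Any
withdrawal then leaves no separated pair, and her threshold is again $b_i$.

Case 3. Buyer $i$ is a relay of inner degree at most one under full diffusion.
A withdrawal gives $d_i=\{i\}$ and the lowest possible threshold $b_i$.

Case 4. Buyer $i$ is a relay of inner degree at least two under full diffusion,
so the owner rule applies to her. For any set of her invitations, call
$j\in d_i\setminus\{i\}$ \emph{eligible} if
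$v_j>\hat b_j=v^*_{-d_j\setminus\{i\}}$. Let $\tau$ be the least $\hat b_j$ over
eligible buyers, or the highest bid of the other participants if nobody is
eligible. Eligible buyers lie in $C_{m'}$, so $\tau$ is the threshold given by
the owner rule. When $i$ invites more neighbors, $\hat b_j$ cannot fall for an
existing participant. For a new participant, $\hat b_j$ is at least the
previous highest bid of the others. Hence $\tau$ cannot fall.

It remains to compare $\tau$ with her threshold when she reduces her inner
degree below two. That threshold is either $b_i\le\tau$ or a buyout price
$T\le Q$. In the latter event the rest of the segment bids at most $q$, so all
eligible buyers lie in $d_c$. Thus $\tau\ge Q$ already at the reduced report.
\end{proof}

Next we show that the owner rule costs nothing on average.

\begin{lemma}\label{lem:base}
The base mechanism has the revenue of IDM at every profile. It has the expected
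welfare of IDM on every network under every exchangeable prior.
\end{lemma}
\begin{proof}
The payments again telescope to $b_1$. For welfare, we first note that the
choice among tied highest bidders is irrelevant in both mechanisms. The buyers
$i$ for whom $d_i$ contains all highest bidders form a common initial part of
all possible sequences $C_m$. Every later buyer has the highest bid as her
entry price. A winner with a lower bid therefore lies in the common part and is
determined by it.

We may thus choose $m$ by a fixed order that lists each buyer before her
critical nodes. Suppose that $C_m$ has an owner $o\ne m$ whom the item reaches,
since otherwise the mechanisms agree. Permuting the list $(v_o,\dots,v_{m-1})$
preserves $m$ and this event. Let $q_i$ be the highest bid in
$-d_{i+1}\setminus\{o,\dots,i\}$. These numbers are non-decreasing and do not
depend on the list. IDM gives the item to the first $i\in\{o,\dots,m-1\}$ with
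$v_i>q_i$, or else to $m$. In the base mechanism, $w$ is the first $i>o$ with
$v_i>q_{i-1}$, or else $m$, and the owner's threshold is $q_{w-1}$.

Move the entry $v_o$ to position $w$ if $w\ne m$ and $v_o\le q_{w-1}$, and to
position $w-1$ otherwise, shifting the entries it passes one place toward the
seller. On the new list, IDM passes positions $o,\dots,w-2$, and its winner has
the same valuation as the winner of the base mechanism on the old list. The
position of that winner determines $w$. If $w\ne m$, the two cases are
distinguished by whether the new entry in position $w$ exceeds $q_{w-1}$. So
the map is a bijection on the arrangements of the list, and the expectations
agree.
\end{proof}

These two lemmas already show that Corollary~\ref{cor:exch} needs priors with
ties in its hypothesis.

\begin{prop}\label{prop:ties}
Some deterministic IC and IR mechanism, which is not WBB, weakly dominates IDM
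over exchangeable priors with almost surely distinct valuations. It is strictly
better in both objectives on a tree with six buyers and i.i.d.\ valuations
uniform on $[0,1]$.
\end{prop}
\begin{proof}
Use a single stage, for $J=1$, with $a_1=k_1=1$. Let $T$ be the sample's bid,
and buy out the relay at $T$ whenever $q<T\le Q/3$. Compare this with the base
mechanism. Welfare can only rise. Average the revenue over the arrangements of
the bids $x_1<x_2<x_3<x_4$ of the upstream buyer, the relay, the fork and the
sample. The move matters only if $T=x_4\le Q/3$, and then the arrangement does
not affect $m$. It loses $x_4-x_3$ in each of the two arrangements with
$q=x_3$. It gains $Q-x_4\ge2x_4$, and raises welfare, when the fork bids $x_1$,
$q=x_2$ and the relay bids $x_3$. No other arrangement is affected, so the net
gain is at least $2x_3>0$. These four buyers, one price setter and $c$ form the
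required tree.
\end{proof}

To avoid deficits and to cover all i.i.d.\ priors, we need the exact effect of
a move. Consider stage $g$, write $n=n_g$, and suppose that the rules of the
earlier stages have been fixed. Let $x$ be the vector of upstream bids, listed
by role and then by label, and put $q=\max x$. From now on moves are made only
when $b_1\ge1$. Let $\rho(x)$ be the probability that the item reaches the
segment, multiplied by $\one\{b_1\ge1\}$. This is the same function on all
networks in which the stage is regular. For a distribution $F$ on $[0,Q]$,
define a measure $\omega$ and a vector function $f$ by
\begin{align*}
\omega(A)&=\E_{x\sim F^{\otimes n}}\big[\rho(x)F(q)^n\one\{q\in A\}\big],\\
f(t)&=\Big(-F(t)(Q-t),\ \ 1-F(t),\ \ \int_{(t,Q]}(Q-z)\,dF(z)\Big).
\end{align*}

\begin{lemma}\label{lem:effect}
Give a buyout of one relay at $T$ the score $f(q)-f(T)$, add these scores over
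the chosen relays, and give a hold the score $-f(q)$. Consider a rule for stage
$g$ that chooses a move from $q$, $Q$, the sample bids and its coins. Define its
\emph{effect} as its expected score, with samples drawn independently from $F$,
integrated against $d\omega(q)$. Suppose that the effect is non-negative in all
three coordinates for every $Q$ and $F$, and that later stages make no moves.
Then adding the rule lowers neither expected welfare nor expected revenue, on
any network and under any i.i.d.\ prior.
\end{lemma}
\begin{proof}
The possible buyers $c$ have disjoint sets $d_c$, so we treat each separately.
A move changes nothing unless all bids outside $d_c$ are at most $Q$. Condition
on this event, on the bids in $d_c$, and on the bids of the price setters. The
remaining bids are i.i.d.\ from the prior conditioned on $[0,Q]$, which we call
$F$. We may assume that, among $d_c$ and the price setters, the highest bidder
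with the lowest label lies in $d_c$, since otherwise no move is made. If the
item reaches $c$, the buyers in $d_c$ pay $Q$ in total and the winner has a
valuation $y\ge Q$ that is fixed by the conditioning.

Suppose that the item reaches the segment. A move affects a buyer $i$ of the
segment only if its other $n$ buyers bid at most $q$, which has probability
$F(q)^n$. A buyout at $T$ then loses revenue $T-q$ if $v_i\le q$. If
$q<v_i\le T$, it gains revenue $Q-T$ and welfare $y-v_i$. These changes add up
over the chosen relays. A hold gains revenue $Q-q$ if $v_i\le q$, and loses
welfare $y-v_i$ if $q<v_i\le Q$. A buyer of the segment can herself be $m$ only
if $v_i=Q=y$, and the stated changes are then zero, as they should be.

Integrating, an effect $(e_1,e_2,e_3)$ changes the expected revenue by $e_1$
and the expected welfare by $(y-Q)e_2+e_3$.
\end{proof}

Call $\varphi(F)$ a \emph{polynomial statistic} if it equals
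$\E\,h(s_1,\dots,s_d)$ for a bounded function $h$ of $d$ independent draws from
$F$. Sums and products of polynomial statistics are polynomial statistics. The
following estimator is Hoeffding's \cite{Hoeffding}.

\begin{lemma}\label{lem:ustat}
Suppose that $|h|\le C$. Given $k\ge d$ independent draws from $F$, let
$\hat\varphi$ be the average of $h$ over all $d$-tuples of distinct indices.
Then $\E\hat\varphi=\varphi(F)$, and always
$|\hat\varphi-\varphi(\hat F)|\le Cd^2/k$, where $\hat F$ is the empirical
distribution.
\end{lemma}
\begin{proof}
Each term has mean $\varphi(F)$. The number $\varphi(\hat F)$ is the average
over all $d$-tuples, and at most a fraction $d^2/(2k)$ of them repeat an index.
\end{proof}

We now construct the mechanism. It has no stages for $J<4$. For each $J\ge4$ it
has $J$ stages, which we build together with distributions $F_0,\dots,F_J$. The
last of these will be the prior in our example. Put $\varepsilon=2^{-J}/(6J)$
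and $H_0=1$, and let $F_0$ be uniform on $I_0=[1,1+1/(2J^2)]$. When stage $g$ is
built, the top part of $F_{g-1}$ is uniform on an interval $I_{g-1}$ that
starts at $H_{g-1}$ and has length at most $1/(2Jn)$, where $n=n_g$.

\emph{Step 1: the moves.} Split $I_{g-1}$ into three consecutive intervals
$A_1,A_2,A_3$ of positive length, the highest of which, $A_3$, has relative
length at most $\varepsilon/(2n+1)$. Put $\omega_j=\omega(A_j)$, and let
$\Gamma$ be the $3\times3$ matrix with columns
$\Gamma_j=\int_{A_j}f\,d\omega$. When $F=F_{g-1}$, each $\omega_j$ is positive.
Indeed, the item passes an earlier segment under every move if all its buyers
bid below their upstream maximum, and this happens together with $q\in A_j$
with positive probability. Choose $R$ so that $(1-\omega_3)^R\le\varepsilon$
for this $F$.

The \emph{main move} uses $R$ blocks of $2n$ samples. A block $(x,x')$, with $n$
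bids in each part, \emph{succeeds} with probability $\rho(x)$ if
$\max x'\le\max x$ and $\max x\in A_3$, and fails otherwise. Let $T=\max x$ in
the first successful block. If there is such a block and $q\in A_1\cup A_2$,
buy out all relays at $T$. The law of $T$ is $\sigma$ times the restriction of
$\omega$ to $A_3$, where $\sigma=\sum_{r=0}^{R-1}(1-\omega_3)^r$. So the main
move has effect
\begin{equation}\label{eq:main}
n\sigma\int_{A_1\cup A_2}\int_{A_3}\big(f(q)-f(T)\big)\,d\omega(T)\,d\omega(q)
=\Gamma\kappa,\qquad
\kappa=n\sigma\,(\omega_3,\ \omega_3,\ -\omega_1-\omega_2).
\end{equation}
There are also two \emph{corrections}. The positive one buys out the first
relay at $Q$, and the negative one is a hold. Since $f(Q)=0$, using them when
$q\in A_j$ has effect $\Gamma_j$ and $-\Gamma_j$ respectively.

\emph{Step 2: the price.} Choose $H_g>H_{g-1}+1$ so large that, for $F=F_{g-1}$
and $Q=H_g$, all three coordinates of $f$ decrease on $I_{g-1}$. This is
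possible because $F$ has a constant positive density there. Every sufficiently
large $H_g$ will do, and the proof of Theorem~\ref{thm:gain} uses this freedom
for $H_J$. We mark quantities evaluated at $(F_{g-1},H_g)$ by a circle. By
(\ref{eq:main}), the vector $e=\Gamma^\circ\kappa^\circ$ is non-negative.

The matrix $\Gamma^\circ$ is invertible. To see this, note that the coordinates
of $f^\circ$ on $I_{g-1}$ are polynomials of degree at most two. The last two
have degrees one and two and vanish at the right endpoint, where the first does
not. So they are linearly independent. If a non-trivial combination had zero
integral over each $A_j$ against the atomless measure $\omega^\circ$, it would
have three distinct roots, which is impossible.

\emph{Step 3: the probabilities.} As $Q$ ranges over $[H_g,H_g+1]$ and $F$ over
all distributions on $[0,Q]$, the vector
$z=(\Gamma,\omega_1,\omega_2,\omega_3)$ ranges over a bounded set. Let $D$
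exceed its diameter. Define the following polynomials in $z$:
\[
\beta(z)=\frac{\det\Gamma}{(\det\Gamma^\circ)^2}\,\mathrm{adj}(\Gamma)\,e-\kappa,
\qquad
S(z)=\alpha+(1-\varepsilon)\Big(1-\frac{|z-z^\circ|^2}{D^2}\Big)^t,
\qquad \nu(z)=S(z)\beta(z).
\]
Put $\zeta=\min\{\varepsilon/4,\,1/(2J(H_g+1))\}$. Since $\beta(z^\circ)=0$, we
can choose $\alpha\in(0,\varepsilon/4)$ small and the integer $t$ large so that
$|\nu_j|\le\zeta/2$ on the whole range of $z$, for $j=1,2,3$.

The coordinates of $z$ are polynomial statistics, with degrees and bounds that
are uniform in $Q$. So are $S$ and $\nu_j$. By Lemma~\ref{lem:ustat}, a large
enough fresh set of samples gives unbiased estimators that always satisfy
\[
0\le\hat S\le1-\varepsilon/2\qquad\text{and}\qquad|\hat\nu_j|\le\zeta .
\]
Let $k_g$ be the number of samples used here and in Step 1.

\emph{Step 4: the next distribution.} Put
$\eta_g=\varepsilon/((2n+1+k_g)(H_g+1))$, and choose $a_g$ with
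$(1-\eta_g/2)^{a_g}\le\varepsilon$. This fixes $n_{g+1}$. Let $I_g$ be an
interval starting at $H_g$, of length at most $1/(2Jn_{g+1})$, and so short that
$S\ge1-\varepsilon$ for $F=F_{g-1}$ and all $Q\in I_g$. This is possible by
continuity, as $S(z^\circ)>1-\varepsilon$. Let $F_g$ be the mixture of
$F_{g-1}$ and the uniform distribution on $I_g$, with weight $\eta_g$ on the
latter.

\begin{defn}[\textbf{Sampled Buyout Mechanism} (SBM)]
SBM is the buyout mechanism with the above layout and the following rule. An
active stage $g$ makes no move unless $b_1\ge1$, $Q\in[H_g,H_g+1]$, and
$q\in A_j$ for some $j$. In that case it selects the main move with probability
$\hat S$, the correction with the sign of $\hat\nu_j$ with probability
$|\hat\nu_j|$, and no move with the remaining probability.
\end{defn}

Intuitively, the main move is selected when the samples resemble $F_{g-1}$. It
is sometimes selected under priors for which it is harmful, and the corrections
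cancel that harm in expectation.

\begin{theorem}\label{thm:dom}
SBM is IC, IR and WBB, and it weakly dominates IDM over i.i.d.\ priors.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:ic} gives IC and IR. The revenue is $b_1$ plus the sum of
$b_{i'}-\theta_i$ over all transfers of the item from a buyer $i$ to a buyer
$i'$. Such a term is negative only when a relay with threshold $T$ bids at most
$q$, and it then equals $q-T$. In a main move these losses total at most $n_g$
times the length of $I_{g-1}$, which is at most $1/(2J)$. The expected loss
from a correction is at most $\zeta(H_g+1)\le1/(2J)$. So at any profile the
expected losses of the $J$ stages total at most $1$. Moves are made only when
$b_1\ge1$, which proves WBB.

The estimators are unbiased and independent of $q$ and of the blocks. Hence for
every $F$ and every $Q\in[H_g,H_g+1]$ the rule of stage $g$ has effect
\[
S\,\Gamma\kappa+\Gamma\nu=S\,\Gamma(\kappa+\beta)
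=S\Big(\frac{\det\Gamma}{\det\Gamma^\circ}\Big)^2e\ \ge\ 0 .
\]
For other values of $Q$ its effect is zero. Start from the base mechanism, which
matches IDM by Lemma~\ref{lem:base}, and add the rules of stages $1,2,\dots$ in
turn. By Lemma~\ref{lem:effect}, no addition lowers either expectation.
\end{proof}

WBB holds here at each profile in expectation over the coins. A seller who
wants it for each outcome can charge the winner her bid and return the fraction
$u_i/W$ of it to each buyer $i$, with $u_i$ and $W$ computed from the reports
(and no payments if $W=0$). These fractions sum to at most one and the expected
payments are unchanged, so the mechanism remains IC in expectation.

\begin{theorem}\label{thm:gain}
For every $J\ge4$ there are a tree and an i.i.d.\ prior with a density under
which both the expected welfare and the expected revenue of SBM are at least
$((4/3)^J-1)/2$ times those of IDM. Both expectations are positive for IDM.
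\end{theorem}
\begin{proof}
The prior is $F_J$. The seller has $J$ leaf neighbors and one more neighbor, at
which a path formed by the $J$ segments begins. The fork of stage $g$ has a
second child, the center of a star on $a_g+k_g$ buyers. The path ends at the
center $c$ of a final star, so large that it contains the highest bidder with
probability at least $1-\varepsilon$. In that event all stages are regular. All
valuations are at least $1$, so IDM has positive welfare and revenue.

The interval $I_g$ has probability between $\eta_g/2$ and $\eta_g$ for $g\ge1$.
A valuation conditioned to lie in $I_0\cup\dots\cup I_{g-1}$ has law $F_{g-1}$.
Hence, for each stage $g$, each of the following events has probability at most
$\varepsilon$.
\begin{enumerate}
\item An upstream buyer, a buyer of the segment or a sample has a valuation in
$I_g$.
\item No price setter has a valuation in $I_g$.
\item An upstream buyer or a buyer of the segment has a valuation in $A_3$.
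\item All samples lie in $I_0\cup\dots\cup I_{g-1}$, and no block succeeds.
\item All samples lie in $I_0\cup\dots\cup I_{g-1}$ and $Q\in I_g$, and the coin
of probability $\hat S$ does not select the main move.
\end{enumerate}
Call an outcome \emph{good} if none of these events occurs at any stage and
$m\in d_c$. An outcome fails to be good with probability at most
$(5J+1)\varepsilon\le2^{-J}$. In a good outcome every stage is active, has
$q\in A_1\cup A_2$ and $Q\in I_g$, and buys out its relays at a price above all
their bids.

Rank the $n=n_g$ upstream buyers together with the $n+1$ buyers of segment $g$.
Let $E_g$ be the event that the highest is upstream, or that the highest is a
relay and the second highest is upstream. The two alternatives have
probabilities
\[
\frac{n}{2n+1}\ge\frac49\qquad\text{and}\qquad\frac{n}{2(2n+1)}\ge\frac29 .
\]
They are independent of the relative order of the upstream buyers, which
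determines $E_1,\dots,E_{g-1}$. In a good outcome in which all $E_g$ hold, the
item reaches $c$. Therefore
\[
\E\,W^{\mathrm{SBM}}\ge\big((2/3)^J-2^{-J}\big)H_J .
\]
If the second alternative holds at the last stage, that stage also adds
$Q-T\ge H_J-H_{J-1}-1$ to the revenue. As in the proof of
Theorem~\ref{thm:dom}, $b_1$ covers all negative terms in expectation. Therefore
\[
\E\,\Rev^{\mathrm{SBM}}\ge\Big(\tfrac13(2/3)^J-2^{-J}\Big)(H_J-H_{J-1}-1),
\]
and the first factor is positive for $J\ge4$.

IDM passes the relays of a stage only if none of them outbids all upstream
buyers. These events are independent and each has probability $1/2$. If the
item does not pass all relays, the winner's valuation lies in $I_J$ only in
event 1 of the last stage. The revenue of IDM is at most the highest valuation
of the seller's $J$ leaf neighbors. Hence
\begin{align*}
\E\,W^{\mathrm{IDM}}&\le H_{J-1}+1+(2^{-J}+\varepsilon)(H_J+1),\\
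\E\,\Rev^{\mathrm{IDM}}&\le H_{J-1}+1+J\eta_J(H_J+1)\le H_{J-1}+2 .
\end{align*}
In Step 2 of the last stage, take $H_J$ sufficiently large in terms of $J$ and
$H_{J-1}$. The first bound is then at most $2^{1-J}H_J$, which gives the stated
welfare ratio, and the revenue ratio is at least as large.
\end{proof}

\section{Conclusions and Future Work}
We studied whether IDM can be improved in welfare and revenue with no loss on
any network. If the comparison must hold for all exchangeable priors, no
improvement is possible under any such prior with a density. If it must hold
only for i.i.d.\ priors, one truthful and weakly budget balanced mechanism is
never worse than IDM, and its advantage in both objectives is unbounded.

The trees in our example are very large, and the priors are built for the
purpose. It is open how fast the best possible gain grows with the number of
buyers, and whether a deterministic mechanism can have all the properties of
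SBM. It is also open whether a weakly budget balanced mechanism can improve on
IDM over all exchangeable priors without ties.

\end{document}
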